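# Short Proofs of the Estimation Error Formulas for Exponential Primary User Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Gabran, Pawełczak, Liu, and Cabric found the mean squared error of the bias-corrected sample average as an estimator of the duty cycle of a Primary User (PU). Their theorem concerns stationary traffic with exponential off- and on-times, arbitrary fixed sampling instants, and independent sensing errors whose two probabilities are known and do not sum to one. We prove it at full strength in three displayed equations, by writing the estimation error as a traffic term plus white noise. The proof uses no induction, no recursion, and no joint probabilities of the sensed samples. For uniform sampling and perfect sensing, we also derive the same authors' joint Cramér-Rao bounds from one matrix identity in place of three inductions.**

## I. INTRODUCTION

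A secondary user in a Dynamic Spectrum Access network learns the traffic of a Primary User (PU) from a finite record of busy/idle decisions. Two effects limit what it can learn: nearby samples are correlated, and some decisions are wrong. For exponential off- and on-times, Gabran, Pawełczak, Liu, and Cabric [1, Theorem 1] captured both effects in an exact formula for the mean squared error (MSE) of the averaging estimator of the duty cycle $u$. They also obtained the Cramér-Rao (CR) bounds for estimating $u$ jointly with either switching rate, under uniform sampling and perfect sensing.

The MSE formula is proved in [1, App. D] by induction on the number of samples $N$, with sums over all $2^N$ sensed sequences. The central step, [1, Eq. (D.44)], is stated there without proof. The formula is also Theorem 1 of the companion paper [2]. As we recall it, the proof in [2] is shorter and goes through the second moments of pairs of sensed samples. We have not re-examined that proof, so Section IV-B compares our argument with the method and not with its wording. The CR bounds take three further inductions [1, Apps. A–C].

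The tools we use are classical. The bias-corrected average is the prevalence estimator of Rogan and Gladen [3]. For independent samples and symmetric errors, Warner [4] split its variance into a sampling part and a misclassification part, and this split is the idea that we borrow. Error-free two-state chains were studied by Klotz [5]; see also [6, Prop. 8], where the variance of the sample mean is found by summing covariances. The decomposition of the Fisher information of a Markov chain into initial and transition terms is likewise standard [7], [8].

This note contributes two proofs, and the formulas themselves belong to [1], [2]. The main one is a proof of [1, Theorem 1], under the original assumptions, in which the sensing noise is removed *before* any second moment is computed. Each term of the formula then appears directly in its final form. The second is a derivation of the CR bounds of [1] in coordinates where the transition probabilities are polynomials. Neither proof relies on a result of [1] or [2].

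## II. SYSTEM MODEL

The model is that of [1]. The PU alternates between independent exponential off-times and on-times, with rates $\lambda_f>0$ and $\lambda_n>0$, respectively. Its state, 0 for idle and 1 for active, is therefore a two-state Markov process, which we take to be stationary. Let

$$u=\frac{\lambda_f}{\lambda_f+\lambda_n},\qquad \kappa=\lambda_f+\lambda_n=\frac{\lambda_f}{u}.$$

Write $\Pr_{xy}(t)$ for the probability of finding state $y$ a time $t$ after state $x$. The function $p(t)=\Pr_{x1}(t)$ satisfies $p(0)=x$ and the forward equation $p'=\lambda_f(1-p)-\lambda_np=-\kappa(p-u)$. Hence

$$\Pr\nolimits_{x1}(t)=u+(x-u)e^{-\kappa t},\qquad t\ge0, \tag{1}$$

and the stationary probability of state 1 is $u$.

The vector $\mathbf z=[z_1,\dots,z_N]$ lists the states at $N$ deterministic instants, separated by $T_1,\dots,T_{N-1}\ge0$. The window length is $T=\sum_kT_k$. The sensor reports $\tilde z_n\in\{0,1\}$, with false alarm probability $P_f$ and mis-detection probability $P_m$. Its errors are independent, which means that given $\mathbf z$ the reports are independent and

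$$\Pr(\tilde z_n=1\mid\mathbf z)=P_f+\delta z_n,\qquad \delta=1-P_f-P_m. \tag{2}$$

## III. JOINT CRAMÉR-RAO BOUNDS UNDER UNIFORM SAMPLING AND PERFECT SENSING

In this section only, as in [1, Secs. III-A and III-B], we assume $P_f=P_m=0$, $N\ge2$, and $T_k=T_c>0$ for all $k$. Section IV does not depend on this section. Put

$$M=N-1,\qquad v=u(1-u),\qquad \Gamma=e^{-\kappa T_c},\qquad s=1-\Gamma .$$

We use $(u,s)\in(0,1)^2$ as parameters, because (1) then gives $\Pr_{01}=us$ and $\Pr_{10}=(1-u)s$, with the argument $T_c$ understood. Define

$$Q=\Pr\nolimits_{00}\Pr\nolimits_{11}=\Gamma+vs^2,\qquad \Delta=1+\Gamma+Ms=Ns+2\Gamma, \tag{3}$$

$$K=Q+Ms(v+\Gamma-3v\Gamma)=N\Gamma-M\Gamma^2+vs\,[N-(3N-2)\Gamma]. \tag{4}$$

Appendix A shows that the Fisher information matrix of $\mathbf z$ for $(u,s)$ is

$$J=\frac1Q\begin{bmatrix}K/v& M(1-2u)\Gamma\\ M(1-2u)\Gamma& Mv(1+\Gamma)/s\end{bmatrix},\qquad |J|=\frac{M\Delta}{sQ}. \tag{5}$$

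Consequently,

$$J^{-1}=\frac1\Delta\begin{bmatrix}v(1+\Gamma)&(2u-1)\Gamma s\\ (2u-1)\Gamma s& sK/(Mv)\end{bmatrix}. \tag{6}$$

### A. The Bounds for $u$ and $\lambda_f$

Since $s=1-e^{-\lambda_fT_c/u}$, the chain rule gives the information matrix for $(u,\lambda_f)$ as

$$I_N=B^TJB,\qquad B=\frac{\partial(u,s)}{\partial(u,\lambda_f)}=\begin{bmatrix}1&0\\-\kappa c&c\end{bmatrix},\qquad c=\frac{\Gamma T_c}{u}.$$

Written out,

$$\begin{aligned}
I_N[1,1]&=J_{11}-2\kappa cJ_{12}+\kappa^2c^2J_{22}, & I_N[1,2]&=cJ_{12}-\kappa c^2J_{22},\\
I_N[2,2]&=c^2J_{22}, & |I_N|&=c^2|J|.
\end{aligned}\tag{7}$$

With (5) inserted, these are [1, Eqs. (9)–(12)].

The CR bounds are the diagonal entries of $I_N^{-1}=B^{-1}J^{-1}B^{-T}$. The rows of $B^{-1}$ are $[1,0]$ and $[\kappa,1/c]$, so (6) yields

$$V_{u,CR}=\frac{u(1-u)(1+\Gamma)}{\Delta}, \tag{8}$$

$$V_{\lambda_f,CR}=\frac1\Delta\left[\frac{\lambda_f^2(1-u)(1+\Gamma)}{u}+\frac{2\lambda_f(2u-1)s}{T_c}+\frac{usK}{(1-u)M\Gamma^2T_c^2}\right]. \tag{9}$$

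These are [1, Eqs. (13), (14)].

Now fix $T$, put $\eta=\kappa T$, and let $N\to\infty$, so that $T_c=T/M\to0$. Then $\Gamma\to1$, $Ms\to\eta$, $s/T_c\to\kappa$, $\Delta\to2+\eta$, and $K\to1+\eta(1-2v)$. The first two terms in the bracket of (9) together tend to $2\lambda_f^2$, and the third tends to $\lambda_f(1+\eta)/[(1-u)T]-2\lambda_f^2$. We recover [1, Eqs. (15), (16)]:

$$V_{u,CR}\to\frac{2u(1-u)}{2+\eta},\qquad V_{\lambda_f,CR}\to\frac{\lambda_f(1+\eta)}{(1-u)T(2+\eta)}. \tag{10}$$

### B. The Bounds for $u$ and $\lambda_n$

Swapping the names of the two states exchanges $\lambda_f$ with $\lambda_n$ and $u$ with $1-u$. It leaves $v$, $\Gamma$, $\Delta$, $K$, and $\eta$ unchanged. The bound for $u$ is therefore still (8), and (9) becomes

$$V_{\lambda_n,CR}=\frac1\Delta\left[\frac{\lambda_n^2u(1+\Gamma)}{1-u}+\frac{2\lambda_n(1-2u)s}{T_c}+\frac{(1-u)sK}{uM\Gamma^2T_c^2}\right]. \tag{11}$$

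Its limit for fixed $T$ is $\lambda_n(1+\eta)/[uT(2+\eta)]$. These are [1, Eqs. (17), (18)].

## IV. THE AVERAGING ESTIMATOR OF THE DUTY CYCLE $u$ UNDER SENSING ERRORS

We return to arbitrary sampling instants and imperfect sensing. For known $P_f$ and $P_m$, the estimator of [1, Eq. (21)] is

$$\tilde u_a=\frac1{1-P_f-P_m}\left[-P_f+\frac1N\sum_{n=1}^N\tilde z_n\right]. \tag{12}$$

It is defined whenever $P_f+P_m\ne1$, and it is unbiased by (2).

### A. The MSE Formula

Let $V_{\tilde u_a,N}=E[(\tilde u_a-u)^2]$.

*Theorem 1 ([1, Theorem 1]):* In the model of Section II, for all $N\ge1$, all $T_1,\dots,T_{N-1}\ge0$, and all $P_f,P_m\in[0,1]$ with $P_f+P_m\neq1$,

$$\begin{aligned}V_{\tilde u_a,N}={}&\frac{2u(1-u)}{N^2}\sum_{i=1}^{N-1}\sum_{j=1}^{N-i}\prod_{k=j}^{i+j-1}e^{-T_k\lambda_f/u}+\frac{u(1-u)}N\\&+\frac{uP_m(1-P_m)+(1-u)P_f(1-P_f)}{N(1-P_f-P_m)^2}.\end{aligned} \tag{13}$$

*Proof:* The argument, which uses only (1) and (2), is in Appendix B. □

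Under uniform sampling of a fixed window $T>0$, the last term of (13) is $O(1/N)$ and the first two form a Riemann sum. Hence, with $\eta=\kappa T$,

$$\lim_{N\to\infty}V_{\tilde u_a,N}=u(1-u)\int_0^1\!\!\int_0^1e^{-\eta|x-y|}\,dx\,dy=\frac{2u(1-u)}{\eta^2}\left(e^{-\eta}+\eta-1\right), \tag{14}$$

which is [1, Eq. (24)].

### B. Comparison with Earlier Arguments

The induction of [1] needs the answer in advance, the joint law of two sensed samples for its base case, and the evaluation of two sums over $2^{N+1}$ sequences. The second-moment method avoids that induction, but it still has to do the following:

1. Find $R_{jl}=E[z_jz_l]$, for example by a recursion in $l$.
2. Pass each pair through the sensor, obtaining $E[\tilde z_j\tilde z_l]=\delta^2R_{jl}+2u\delta P_f+P_f^2$ for $j\ne l$. Treat the diagonal $E[\tilde z_j^2]=q$, where $q=P_f+\delta u$, separately.
3. Expand $E[\tilde u_a^2]-u^2$ and cancel the terms produced by the means.
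4. Rewrite the remainder $q(1-q)-\delta^2u(1-u)$ as $uP_m(1-P_m)+(1-u)P_f(1-P_f)$.

In Appendix B, step 1 is a single use of (1) across the whole gap between two samples. Steps 2–4 are replaced by the observation that centered, conditionally independent noise produces no cross terms. The numerator in step 4 is then just the average of two Bernoulli variances.

This also explains why the last term of (13) does not depend on the sampling instants. Equation (B.18) uses nothing about the traffic except $\Pr(z_n=1)=u$. Independent sensing errors therefore add that same term for every stationary on/off process, exponential or not.

## V. NUMERICAL EXAMPLE

The following case, which is not part of the proofs, can be checked by hand. Take $N=2$, $u=1/3$, and $\Gamma=1/2$. The sequences $00,01,10,11$ have probabilities $1-u-vs$, $vs$, $vs$, $u-vs$, that is, $5/9,\,1/9,\,1/9,\,2/9$. Summing $\nabla p\,\nabla p^T/p$ over these four probabilities gives $J_{11}=243/40$, $J_{12}=3/10$, and $J_{22}=6/5$, in agreement with (5).

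Now let $P_f=1/6$ and $P_m=1/3$. The error $\tilde u_a-u$ equals $-2/3$, $1/3$, or $4/3$, with probabilities $17/36$, $14/36$, and $5/36$. Its mean square is $1/2$, and (13) gives $1/18+1/9+1/3=1/2$.

## VI. CONCLUSIONS

For stationary exponential traffic and independent sensing errors, the MSE formula of [1] is the variance of the error-free average plus the variance of averaged white noise. Separating the two at the outset reduces the proof to three equations. For uniform sampling and perfect sensing, the joint CR bounds of [1] follow from adding the information in $N$ Bernoulli trials and inverting one 2-by-2 matrix.

## APPENDIX A

*Proof of (5):* The log-likelihood of $\mathbf z$ is a sum of $N$ terms of the form $y\log p+(1-y)\log(1-p)$. In the first term, $y=z_1$ and $p=u$. In each of the other $M$ terms, $y$ indicates that $z_{n+1}\ne z_n$, and $p$ equals $us$ if $z_n=0$ and $(1-u)s$ if $z_n=1$.

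The negative Hessian of such a term is

$$\left[\frac y{p^2}+\frac{1-y}{(1-p)^2}\right]\nabla p\,\nabla p^T-\frac{y-p}{p(1-p)}\nabla^2p .$$

Given the earlier samples, $y$ has mean $p$, so this matrix has conditional mean $\nabla p\,\nabla p^T/[p(1-p)]$. The gradients of $u$, $us$, and $(1-u)s$ with respect to $(u,s)$ are $g=[1,0]^T$, $g_0=[s,u]^T$, and $g_1=[-s,1-u]^T$. Since $\Pr(z_n=1)=u$ for every $n$,

$$J=\frac{gg^T}{v}+\frac{M(1-u)}{us\Pr_{00}}\,g_0g_0^T+\frac{Mu}{(1-u)s\Pr_{11}}\,g_1g_1^T. \tag{A.15}$$

Over the common denominator $Q$, the entries $J_{11}$, $J_{12}$, and $J_{22}$ in (5) follow, respectively, from

$$\begin{aligned}
(1-u)^2\Pr\nolimits_{11}+u^2\Pr\nolimits_{00}&=1-2v-s(1-3v)=v+\Gamma-3v\Gamma,\\
(1-u)\Pr\nolimits_{11}-u\Pr\nolimits_{00}&=(1-2u)\Gamma,\\
\Pr\nolimits_{11}+\Pr\nolimits_{00}&=1+\Gamma.
\end{aligned}\tag{A.16}$$

For the determinant, note that $\det[g_0\;g_1]=s$ and that the last two coefficients in (A.15) have product $M^2/(s^2Q)$. The sum of the last two terms thus has determinant $M^2/Q$. Adding $1/v$ to its upper left entry increases the determinant by $J_{22}/v$. Hence

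$$|J|=\frac{M^2}Q+\frac{M(1+\Gamma)}{sQ}=\frac{M\Delta}{sQ}.\qquad\square$$

## APPENDIX B

*Proof of Theorem 1:* Let $\varepsilon_n=\tilde z_n-P_f-\delta z_n$. By (12),

$$\tilde u_a-u=\frac1N\sum_{n=1}^N(z_n-u)+\frac1{N\delta}\sum_{n=1}^N\varepsilon_n. \tag{B.17}$$

By (2), given $\mathbf z$ the $\varepsilon_n$ are independent centered Bernoulli variables, with variance $P_m(1-P_m)$ if $z_n=1$ and $P_f(1-P_f)$ if $z_n=0$. So when (B.17) is squared, every cross term containing an $\varepsilon_n$ has mean zero, and

$$V_{\tilde u_a,N}=\frac1{N^2}\sum_{j,l=1}^N\operatorname{Cov}(z_j,z_l)+\frac{uP_m(1-P_m)+(1-u)P_f(1-P_f)}{N\delta^2}. \tag{B.18}$$

By (1), for $0\le i\le N-j$,

$$\operatorname{Cov}(z_j,z_{j+i})=u\Pr\nolimits_{11}\Big(\sum_{k=j}^{i+j-1}T_k\Big)-u^2=u(1-u)\prod_{k=j}^{i+j-1}e^{-T_k\lambda_f/u}. \tag{B.19}$$

In (B.18), the $N$ terms with $i=0$ contribute $u(1-u)/N$, and each term with $i\ge1$ occurs twice. This is (13). □
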